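# Nonexistence of anytime algorithms for approach-evasion differential games with an open goal or constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the minimum time function of an approach-evasion differential game, in which the approaching player uses nonanticipating strategies, is the limit of an anytime algorithm. In the games we study, agents move on a line with speed at most one. The goal and constraint sets are rational polyhedral sets in the positions, a clock and some constant parameters. If both sets are closed, a convergent algorithm is known to exist. For each of the three other ways of declaring the sets open or closed, we prove a universality theorem: every function $[0,1]^d\to[0,1]$ definable in second-order arithmetic is, up to an affine term, the minimum time function of such a game on an open set of initial states. The dimension of the game grows with the defining formula. It follows that there are games whose value is not Borel, games in which every randomized algorithm fails at almost every state of an open set, and games that can be won in bounded time but by no Borel strategy. If ZFC is consistent, it cannot even prove that these values are Lebesgue measurable.

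## I. Introduction

In an approach-evasion differential game, one player, the angel, tries to bring the state to a goal set quickly without leaving a constraint set. The other player, the demon, opposes her. These games are a standard model of safe control under disturbances [3]. Their value is often discontinuous, and it is hard to tell how fine a grid must be for a given accuracy. One therefore looks for an *anytime* algorithm, which promises no error bound but whose estimates converge if it is left running.

Mueller, Zhu, Karaman and Frazzoli [1] proposed the sampling-based algorithms iGame and iGame$^*$ for this purpose. As in sampling-based motion planning [4], their goal set is open and their constraint set is closed. They set two objectives: to approximate the value, and to synthesize policies for the angel. Their convergence analysis rests on the viability method of Cardaliaguet, Quincampoix and Saint-Pierre [2], in which both sets are closed.

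Convergence without a rate is a very weak requirement. Undecidability does not rule it out, since even the halting problem can be solved in the limit. One might therefore expect that the gap between the two settings can be closed by a better proof or a better algorithm. We show that it cannot.

*Contributions.* We consider *fence games*, which generalize the fence escape example of [1] to many agents. Their dynamics do not depend on the state, and their data are finitely many rational linear inequalities. We prove the following for each convention in which at least one of the two sets is open.

1. Every definable function with values in $[0,1]$ is, up to an affine term, the minimum time function of a fence game on an open set (Theorem III.1). A function is definable if it can be specified by arithmetic operations and quantifiers over integers and reals.
2. No measurable numerical scheme, computable or not, converges pointwise for all fence games. In one fixed game, every randomized algorithm fails at almost every point of an open set. In another, Lebesgue measurability of the value is unprovable in ZFC, if ZFC is consistent (Theorem III.2).
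3. In one fixed game the minimum time is affine on an open set, yet from each state of that set every Borel strategy of the angel can be defeated (Theorem IV.1).

So neither objective of [1] can be met in the generality stated there. Exactly one of the four conventions admits an anytime algorithm for all fence games. Our games have dimension at least 38 and depend on the exact position of the polyhedra; Section III-C discusses these restrictions.

*Literature review.* For closed sets, the alternative theorem of Krasovskii and Subbotin [3] and the numerical theory of [2] give a regular picture. Hirsch, McEneaney, Fisac, Tomlin and Herbert [5] recently gave counterexamples to the level set theorems of Hamilton-Jacobi reachability under other conventions. Our results show that the winning set then need not be a level set of any Borel function.

Reif and Tate [6] proved that polyhedral pursuit is hard for exponential time. Ibragimov, Khoussainov and Pauly [7] obtained undecidability results for differential games. Systems with discontinuous, piecewise constant vector fields reach the arithmetical and hyperarithmetical hierarchies [8], [9], and hybrid games with discrete moves are also highly expressive [10]. Measurability problems are known in dynamic programming and in parametrized games whose data are general Borel sets or functions [11], [12]. Here the dynamics are continuous, there are no discrete moves, the time to win is bounded and the data are finite. To our knowledge, no non-Borel value was known in such a setting.

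Three ingredients are borrowed: the simulation of machines by piecewise linear maps [13], [14], the verification of a long chain with two pebbles [15], and the normal forms of descriptive set theory [16]. The use of tight races to hold information is in the spirit of [6].

## II. Problem formulation

### A. Games and algorithms

The state is $x=(y,z,p,\tau)\in\mathbb R^{m_a}\times\mathbb R^{m_d}\times\mathbb R^d\times\mathbb R=\mathbb R^N$, and

$$\dot y=u\in[-1,1]^{m_a},\qquad \dot z=w\in[-1,1]^{m_d},\qquad \dot p=0,\qquad \dot\tau=1. \tag{1}$$

The angel moves the agents $y$ and the demon moves the agents $z$. The vector $p$ lists the positions of fixed posts, and $\tau$ is a clock. A set is *polyhedral* if it is a finite Boolean combination of half-spaces with rational coefficients. A *fence game* consists of (1) and two polyhedral sets $\mathcal X_{\rm goal}$ and $\mathcal X_{\rm free}$.

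Controls are measurable, and controls that agree almost everywhere are identified. A *strategy* $\gamma$ maps controls of the demon to controls of the angel and is nonanticipating: if $w=w'$ on $[0,t]$, then $\gamma(w)=\gamma(w')$ on $[0,t]$. Following [1], let

$$t(x,u,w)=\inf\{t\ge0:\ x(t)\in\mathcal X_{\rm goal},\ x(s)\in\mathcal X_{\rm free}\text{ for all }s\in[0,t]\},$$

$$T^*(x)=\inf_\gamma\sup_w t(x,\gamma(w),w),\qquad v^*(x)=1-e^{-T^*(x)}.$$

A *scheme* is a sequence of random estimates $v_n(x)\in[0,1]$, jointly measurable in the random seed and in $x$, with the Borel $\sigma$-algebra on $\mathbb R^N$. It *converges at $x$* if $v_n(x)\to v^*(x)$ in probability. An *algorithm* is a scheme with rational values computed by a probabilistic Turing machine that receives $n$, may read the binary digits of $x$, and halts almost surely. Schemes and algorithms may depend on the game.

### B. Notations

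The norm $\|\cdot\|$ is the maximum norm. We write $[a]=\min\{1,\max\{0,a\}\}$, coordinatewise for vectors. A function is *piecewise linear* if it is built from rational affine functions by rational linear combinations, minima and maxima. Such a function is Lipschitz, and its strict and non-strict sublevel sets are polyhedral.

### C. Preliminary on definable sets

A subset of a cube $[0,1]^n$ is *effectively open* if it is the union of a computable list of relatively open rational boxes. Its complement is *effectively closed*. Quantifying over integers produces the *arithmetical* sets. Quantifying also over reals produces the analytical, or lightface projective, sets. We call these *definable*. They are the sets that are first-order definable without parameters in $(\mathbb R;\mathbb Z,+,\cdot,<)$, or equivalently in second-order arithmetic. A function $\varphi:[0,1]^d\to[0,1]\cup\{\infty\}$ is definable if $\{(p,t)\in[0,1]^{d+1}:\varphi(p)\le t\}$ is.

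We work in ZFC and use four classical facts [16, Chapters 3, 5 and 8], with Baire space identified with the irrationals in $[0,1]$.

- **(D1)** Every definable set is obtained from an arithmetical set by finitely many quantifiers over the irrationals.
- **(D2)** Every arithmetical set has the form $\{\zeta:(\zeta,a)\in O\text{ for all irrational }a\}$ with $O$ effectively open.
- **(D3)** There is a definable $Z\subset[0,1]^3$ whose sections $Z_a$, $a\in(0,1)$, include all Borel subsets of $[0,1]^2$.
- **(D4)** (Gödel) There is a definable relation that, under the axiom of constructibility, well-orders $[0,1]$ with all proper initial segments countable. This axiom is consistent with ZFC if ZFC is consistent.

**Lemma II.1.** For every definable $E\subset[0,1]^n$ there are $k\ge1$ and an effectively closed $P\subset[0,1]^{n+2k}$ such that

$$\zeta\in E\iff\forall a_1\exists\alpha_1\cdots\forall a_k\exists\alpha_k:\quad \alpha_k>0\ \text{ and }\ (\zeta,a_1,\alpha_1,\dots,a_k,\alpha_k)\in P.$$

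All quantifiers range over $[0,1]$.

Without the condition $\alpha_k>0$, compactness would force $E$ to be closed. This one strict inequality is the source of the difference between the conventions. All proofs are in the Appendix.

## III. The register games

### A. Game statement

Fix a definable $\varphi:[0,1]^d\to[0,1]\cup\{\infty\}$. Apply Lemma II.1 to its epigraph, renumber the variables, and add an unused variable $a_1$. This gives $k\ge2$ and an effectively closed $P\subset[0,1]^m$, $m=d+2k$, such that for all $p,a_1,\alpha_1$,

$$\alpha_1\ge\varphi(p)\iff\forall a_2\exists\alpha_2\cdots\forall a_k\exists\alpha_k:\quad\alpha_k>0\ \text{ and }\ r\in P, \tag{2}$$

where $r=(p,a_1,\alpha_1,\dots,a_k,\alpha_k)$.

We view (2) as a *number game* with $k$ rounds. In round $j$ the demon names $a_j$ and the angel answers $\alpha_j$. She wins if $\alpha_k>0$ and $r\in P$. To play it inside (1), we need a way to store real numbers and a polyhedral test for $r\in P$.

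*1) Registers.* The demon has a reference agent $z_0$ and further agents $z_i$, with relative positions $\xi_i=z_i-z_0$. We call all of them *leaders*. A *register* attached to a nonempty index set $I$ is a pair $y^+,y^-$ of the angel's agents. Its *reading* $\rho$ and *offset* $e$ are defined by

$$2|I|\,(y^\pm-z_0)=\sum_{i\in I}\xi_i+e\pm\rho. \tag{3}$$

**Lemma III.1.**

- **(R1)** Let the leaders move with speed at most one, and let $\rho(\cdot)$ be absolutely continuous with $|\dot\rho|\le\sum_{i\in I}|\dot\xi_i|$ almost everywhere. Then the paths $y^\pm$ given by (3) with $e=0$ have speed at most one.
- **(R2)** Suppose that on some time interval $\dot z_0=\sigma\in\{-1,1\}$ and the $\xi_i$, $i\in I$, are constant. Then, whatever the angel does, the increments over this interval satisfy $|\Delta\rho|\le-\sigma\Delta e$.

So an angel who keeps $e=0$ can rewrite a register while its leaders move relative to $z_0$. The demon can freeze it by running them together with $z_0$ at full speed.

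*2) Certificates.* A point outside $P$ has a certificate that may have very many steps but has bounded total length.

**Lemma III.2.** There are a set $A\subset\mathbb R^{m+5}$ containing $0$, piecewise linear maps $F_0,\dots,F_3$ of $\mathbb R^{m+5}$, and a piecewise linear function $g(b,r)$ with the following properties.

- **(M1)** $F_i(A)\subset A$ for $i=0,1,2$, and $F_3(\mathbb R^{m+5})\subset A$.
- **(M2)** If $r\in P$, then $g(b,r)\le4\operatorname{dist}(b,A)$ for all $b$.
- **(M3)** If $r\in[0,1]^m\setminus P$, there is a finite chain $b^0,\dots,b^J$ with $b^0=F_3(b^0)$, $b^{j+1}\in\{F_0(b^j),F_1(b^j),F_2(b^j)\}$, $g(b^J,r)>0$, and $\|b^0\|+\sum_j\|b^{j+1}-b^j\|\le2$.

Let the integer $\ell$ be a Lipschitz constant of $F_0,F_1,F_2$.

*3) The polyhedral sets.* Table I lists the coordinates of $\xi$ and the registers. In addition, each player has one spare agent, $y_*$ and $z_*$. We put $\chi=y_*-2z_*$. The dimension is $N=10k+3d+18$.

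**Table I. Leaders and registers**

| Coordinates of $\xi$ | Reading of the attached register | Intended use |
|---|---|---|
| offer $\omega_j\in\mathbb R$, $j\le k$ | $c_j$ | stores the demon's number $a_j=[c_j]$ |
| key $\kappa_j\in\mathbb R$, $j\le k$ | $s_j$ | stores the angel's number $\alpha_j=[s_j-1]$ |
| pebble $b\in\mathbb R^{m+5}$ | $\eta$ | shows $\operatorname{dist}(b,A)$ |
| pebble $b'\in\mathbb R^{m+5}$ | $\eta'$ | shows $\operatorname{dist}(b',A)$ |

Through the first two rows, $a_j$, $\alpha_j$ and $r=([p],a_1,\alpha_1,\dots,a_k,\alpha_k)$ become piecewise linear functions of the state. Consider the conditions

$$
\begin{aligned}
&\text{(C1)}&&\min\{|c_j-\omega_j|,\ 1-\max_{l\ge j}s_l\}\le0,\qquad j=1,\dots,k,\\
&\text{(C2)}&&|\eta|-\|b-F_3(b)\|\le0,\\
&\text{(C3)}&&|\eta'|-\ell|\eta|-\|b'-F_i(b)\|\le0,\qquad i=0,1,2,\\
&\text{(C4)}&&|\eta|-|\eta'|-\|b-b'\|\le0,\\
&\text{(C5)}&&\min\{\kappa_1-2,\dots,\kappa_k-2,\ g(b,r)-4|\eta|\}\le0.
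\end{aligned}
$$

Let $G$ be the sum of the positive parts of these left-hand sides and the absolute values of all offsets. Put

$$H=\max\{3-\kappa_k,\ \alpha_k\},\qquad \Lambda_0=5k+5,\qquad\Lambda=2\Lambda_0+2 .$$

Both $G$ and $H$ are nonnegative piecewise linear functions of $p$, $\xi$, the readings and the offsets. We define three fence games.

- **Game $\mathcal G_1$ (open goal, no constraint).** Here $\mathcal X_{\rm free}=\mathbb R^N$ and
$$\mathcal X_{\rm goal}=\{\tau<0,\ \|z\|>\tfrac18\}\cup\{H>G,\ \tau>\Lambda+\alpha_1+G,\ |\chi|>G\}.$$
- **Game $\mathcal G_2$ (open goal, closed constraint).** Here $\mathcal X_{\rm free}=\{\tau\le0\}\cup\{G=0\}$ and
$$\mathcal X_{\rm goal}=\{\tau<0,\ \|z\|>\tfrac18\}\cup\{H>0,\ \tau>\Lambda+\alpha_1\}.$$
- **Game $\mathcal G_3$ (closed goal, open constraint).** Here $\mathcal X_{\rm free}=\{H>0\}$ and
$$\mathcal X_{\rm goal}=\{\tau\le0,\ \|z\|\ge\tfrac18\}\cup\{G=0,\ \tau\ge\Lambda+\alpha_1\}.$$

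We call the two pieces of each goal set its *early* and *late* parts. Since $\mathbb R^N$ is both open and closed, these games cover all three conventions in which at least one set is open. The initial states are taken from the open set

$$\mathcal O=\{\|y\|<\tfrac18,\ \|z\|<\tfrac18,\ p\in(0,1)^d,\ -\tfrac38<\tau<-\tfrac14\}.$$

### B. Value analysis

The main result is that these games compute $\varphi$ exactly.

**Theorem III.1.** Let $\varphi:[0,1]^d\to[0,1]\cup\{\infty\}$ be definable. In each of $\mathcal G_1,\mathcal G_2,\mathcal G_3$,

$$T^*(x)=\Lambda-\tau+\varphi(p)\qquad\text{for all }x=(y,z,p,\tau)\in\mathcal O.$$

Moreover, the goal set of $\mathcal G_1$ is the interior of its closure.

Suitable choices of $\varphi$ rule out anytime algorithms.

**Theorem III.2.** Fix a convention in which at least one of $\mathcal X_{\rm goal},\mathcal X_{\rm free}$ is open. Each of the following holds for some fence game of that convention.

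- **(N1)** The value $v^*$ is not Borel on $\mathcal O$, and no scheme converges at every point of $\mathcal O$.
- **(N2)** Every algorithm fails to converge at almost every point of $\mathcal O$, and at every rational point of $\mathcal O$. At these rational points, $v^*(x)$ is not even an iterated limit $\lim_{n_1}\cdots\lim_{n_j}q(n_1,\dots,n_j)$ of a computable rational array, for any $j$.
- **(N3)** Under the axiom of constructibility, $v^*$ is not Lebesgue measurable on $\mathcal O$, and no scheme converges almost everywhere on $\mathcal O$. Hence ZFC, if consistent, cannot prove that such a scheme exists.

The last sentence of (N2) excludes computable towers of algorithms, in the sense of [17], of every finite height.

The remaining convention behaves differently. The following is a special case of the theory in [2], and we include a short proof to complete the classification.

**Proposition III.1.** If both sets of a fence game are closed, then some deterministic algorithm converges at every $x$.

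### C. Discussion

*Comparison with [1].* When $\varphi(p)<\infty$, the angel wins from $\mathcal O$ before time $\Lambda+2$. Shrinking the two sets cannot help her. So Theorem III.1 is unchanged if both sets are intersected with a large open or closed cube. The games $\mathcal G_1$ and $\mathcal G_2$ then satisfy all the standing assumptions of [1]. By (N1), the pointwise convergence asserted in property (P2) of [1] fails, and no modification of the algorithm can restore it. The proof in [1] invokes results of [2] that require a closed target.

*Irregularity of the value.* Take $d=2$ and $\varphi(p_1,p_2)=\inf\{t:(p_1,p_2,t)\in Z\}$. By (D3), a single fence game then has every Borel function $(0,1)\to[0,1]$, up to an additive constant, as the restriction of $T^*$ to a line segment.

*Reachability analysis.* In Hamilton-Jacobi reachability the disturbance uses nonanticipating strategies. If the controller must remain in a closed safe set, then the disturbance is the angel of a game with an open goal and no constraint. Use $\mathcal G_1$ with $\varphi=0$ on a definable non-Borel set and $\varphi=\infty$ elsewhere. The set of states that the controller can keep safe up to time $\Lambda+1$ is then not Borel. So the level set theorem refuted in this setting by examples such as those of [5] cannot be repaired with any Borel value function.

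*Restrictions.* Our games have dimension at least 38, and we claim nothing about the planar examples of [1].

The phenomenon survives perturbation of the initial state, but not a generic inflation of the sets. Let $T_\varepsilon(x)$ be the minimum time for the closed $\varepsilon$-neighborhoods of both sets. If either neighborhood is taken open, the minimum time lies between $T_\varepsilon(x)$ and $T_{\varepsilon'}(x)$ for every $\varepsilon'<\varepsilon$. Since $T_\varepsilon(x)$ is monotone in $\varepsilon$, the four conventions agree at a given $x$ for all but countably many $\varepsilon$. A convergence theorem can thus be recovered by closing the sets or by inflating them at random. Both remedies change the game, and (N2) shows that closing the sets can change the value throughout an open set.

## IV. Policy synthesis: Borel strategies

One could hope to obtain a good policy without computing the value. Call a strategy *Borel* if the induced map from the demon's path $z(\cdot)$ to the angel's path $y(\cdot)$ is Borel for locally uniform convergence. This includes every sampled-data controller whose control is a Borel function of the observed history.

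**Theorem IV.1.** In each convention with at least one open set, there is a fence game with the following properties.

1. $T^*(x)=\Lambda-\tau$ on $\mathcal O$.
2. For every $x\in\mathcal O$ and every Borel strategy $\gamma$, there is a piecewise constant control $w$ with $t(x,\gamma(w),w)=\infty$.

Thus Borel strategies may guarantee no finite time at all, even where the minimum time is finite and explicitly known.

## V. Conclusions

We have determined which topological conventions admit anytime algorithms for polyhedral approach-evasion games with simple motions. Such algorithms exist when both sets are closed. In each of the other three conventions, the minimum time function can reproduce any definable function on an open set, and both value approximation and Borel policy synthesis are impossible in general. It remains open in which dimension these phenomena first occur, and which checkable conditions on the sets exclude them.

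## VI. Appendix

### A. Preliminary results

**Proof of Lemma II.1.** Start from (D1). Let the quantifiers range over all of $[0,1]$, and move the conditions "is irrational" into the innermost formula. That formula still defines an arithmetical set $M$. By (D2),

$$\zeta'\in M\iff\forall a\in[0,1]:\ (\zeta',a)\in O\ \text{ or }\ a\in\mathbb Q .$$

The set of pairs $(\zeta',a)$ satisfying the last disjunction is the union of a computable sequence $P_0,P_1,\dots$ of closed rational boxes, some of them degenerate. Let

$$P=\{(\zeta',a,\alpha):\alpha=0\}\cup\bigcup_{j\ge0}P_j\times\{2^{-j}\}.$$

The complement of $P$ is the union over $j$ of the sets $\{2^{-j-1}<\alpha<2^{-j}\}$ and $\{(\zeta',a)\notin P_j,\ 2^{-j-1}<\alpha<2^{-j+1}\}$. So $P$ is effectively closed.

Now $\zeta'\in M$ if and only if for every $a$ there is $\alpha>0$ with $(\zeta',a,\alpha)\in P$. Inserting unused variables makes all the quantifiers alternate as required. ∎

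**Proof of Lemma III.1.** For (R1), at almost every time write $\dot\rho=\sum_{i\in I}\theta_i\dot\xi_i$ with $|\theta_i|\le1$. Then

$$\dot y^\pm=\dot z_0+\sum_{i\in I}\frac{1\pm\theta_i}{2|I|}(\dot z_i-\dot z_0).$$

This is a convex combination of velocities of leaders, so it lies in $[-1,1]$.

For (R2), both functions $\sigma(y^\pm-z_0)$ are nonincreasing. By (3), $\sigma(\Delta e\pm\Delta\rho)\le0$ for both signs. ∎

**Proof of Lemma III.2.** *The machine.* Call $(n_0,\bar n)$, with $n_0\ge1$ and $\bar n\in\{0,\dots,n_0\}^m$, an *exclusion* if the closed ball of radius $1/n_0$ about $\bar n/n_0$ misses $P$. By compactness, this holds exactly when finitely many boxes from the list for the complement of $P$ cover the part of the ball in the cube. So the exclusions are computably enumerable. Every $r\in[0,1]^m\setminus P$ satisfies $\|r-\bar n/n_0\|\le1/(2n_0)$ for some exclusion.

Consider a nondeterministic counter machine with states $0,\dots,Q$, counters $n_0,\dots,n_m$, and two work counters. It starts in state $1$ with empty counters. It guesses $(n_0,\bar n)$ by increments, while building a prime-power code of this vector in the work counters. It then runs on that code a two-counter program that halts exactly on exclusions [13]. If the program halts, the machine empties the work counters, enters state $0$ and stays there.

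Each step applies one of two transition tables. A table determines the increments of the state and of the counters from the *type* of the configuration, that is, the state and the pattern of nonzero counters. Types lie in $\mathcal T=\{0,\dots,Q\}\times\{0,1\}^{m+3}$, and increments lie in $[-Q,Q]$.

*The maps.* Write $b=(b_\delta,b_q,b_0,\dots,b_{m+2})$ and $\bar b=(b_1,\dots,b_m)$. The *code* of a configuration $(q,n)$ at scale $\delta\ge0$ is $\delta(1,q,n)$. Let $A$ consist of the codes, at all scales, of all reachable configurations.

Put $\hat b=(b_q,\min\{b_0,b_\delta\},\dots,\min\{b_{m+2},b_\delta\})$. A code of type $\theta^*$ has $\hat b=\delta\theta^*$. For any $\psi:\mathcal T\to\mathbb Z\cap[-Q,Q]$, the piecewise linear function

$$b\mapsto\min_{\theta\in\mathcal T}\big\{b_\delta\psi(\theta)+2Q\|\hat b-b_\delta\theta\|\big\}$$

equals $\delta\psi(\theta^*)$ at such a code, because distinct types are at distance at least one. Adding such functions to the coordinates of $b$ gives piecewise linear maps $F_0,F_1$ that apply the two tables to codes of every scale. Let

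$$F_2(b)=2b,\qquad F_3(b)=\max\{b_\delta,0\}\,(1,1,0,\dots,0).$$

Then (M1) holds.

*Property (M2).* Define

$$g(b,r)=b_\delta-|b_q|-|b_0-1|-\|\bar b-r\|.$$

Let $r\in P$ and $b=\delta(1,q,n)\in A$. If $q\ge1$, then $g\le\delta-\delta q\le0$. If $q=0$, then $(n_0,\bar n)$ is an exclusion, so $\|\bar n-n_0r\|\ge1$ and

$$\|\delta\bar n-r\|\ge\delta\|\bar n-n_0r\|-|\delta n_0-1|\,\|r\|\ge\delta-|b_0-1|.$$

Again $g\le0$. Since $g$ is $4$-Lipschitz in $b$, (M2) follows.

*Property (M3).* Given $r\notin P$, choose an exclusion with $\|r-\bar n/n_0\|\le1/(2n_0)$. The point $b^*=n_0^{-1}(1,0,n_0,\bar n,0,0)$ has norm one, and $g(b^*,r)\ge1/(2n_0)$.

Take a run that reaches state $0$ with this exclusion. Encode it at scale $2^{-l}/n_0$, and then apply $F_2$ exactly $l$ times. The resulting chain ends at $b^*$, and its doubling steps have total length less than one. For large $l$, the norm of its first point plus the length of the encoded run is at most one. ∎

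### B. Preliminary results for Theorem III.1

In this subsection time is measured by the clock $\tau$.

*1) The angel's strategy.* Call a state *ready* if all offsets vanish and

$$c_j=\omega_j,\qquad s_j=\kappa_j,\qquad\eta=\operatorname{dist}(b,A),\qquad\eta'=\operatorname{dist}(b',A).$$

**Lemma VI.1.** Suppose that $\varphi(p)<\infty$, and that at $\tau=0$ the state is ready and $\|z\|\le1/8$. Then the angel has a strategy that keeps $G=0$, $H>0$ and $\alpha_1\le\varphi(p)$ for all $\tau\ge0$.

*Proof.* By (2) and the axiom of choice, she has a winning strategy in the number game whose first answer is $\varphi(p)$.

Let $\tau_j\in(0,\infty]$ be the first time at which $\max_{l\ge j}\kappa_l\ge1$. Then $\tau_1\le\dots\le\tau_k$. She keeps all offsets zero and sets

$$c_j(\tau)=\omega_j(\min\{\tau,\tau_j\}),\qquad\eta=\operatorname{dist}(b,A),\qquad\eta'=\operatorname{dist}(b',A).$$

At time $\tau_j$ the numbers $a_1,\dots,a_j$ have their final values. Let $\alpha_j^*$ be her answer to them in the number game. She sets

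$$s_j(\tau)=\min\Big\{\max_{0\le\tau'\le\tau}\kappa_j(\tau'),\ 1+\alpha_j^*\Big\}.$$

Before $\tau_j$ the running maximum is below $1$, so $s_j$ equals it and $\alpha_j^*$ is not needed. The rule is therefore nonanticipating. On every interval, each reading changes by at most the total variation of the coordinates to which it is attached. So the rule is admissible by (R1).

We check the conditions.

- If $c_j\ne\omega_j$, then $\tau>\tau_j$, and so $s_l\ge1$ for some $l\ge j$. This gives (C1).
- By (M1), $\operatorname{dist}(F_3(b),A)=0$ and $\operatorname{dist}(F_i(b),A)\le\ell\operatorname{dist}(b,A)$ for $i\le2$. The triangle inequality gives (C2), (C3) and (C4).
- If all keys exceed $2$, then every $\tau_j$ has passed and $\alpha_j=\alpha_j^*$ for all $j$. Hence $r\in P$, and (M2) gives (C5).

Thus $G=0$. If $\kappa_k\ge3$, then $\alpha_k=\alpha_k^*>0$, so $H>0$ in all cases. Finally, $\alpha_1=[s_1-1]\le\varphi(p)$. ∎

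*2) The demon's controls.* We describe the demon's play as a sequence of constant controls, each chosen, together with its duration, from the history so far. Only finitely many occur in a bounded time. Against a fixed strategy $\gamma$, such a description defines a control $w$ by induction, because extending $w$ does not alter the past of $\gamma(w)$.

In all three games, a state of $\mathcal X_{\rm free}$ in the late part of the goal satisfies

$$H>G,\qquad\tau\ge\Lambda+\alpha_1+G,\qquad\text{and}\qquad(G=0\ \text{ or }\ |\chi|>G). \tag{4}$$

The next lemma lets the demon *stop*, making the current situation permanent.

**Lemma VI.2.** Suppose that play starts in $\mathcal O$ and that $z_*$ has not moved up to a time $\tau_0\in[0,\Lambda_0]$. The demon can continue so that the following hold.

- **(S1)** If $G(\tau_0)>0$ or $H(\tau_0)=0$, then (4) never holds.
- **(S2)** If $G(\tau_0)=0$, then (4) does not hold before time $\Lambda+\alpha_1(\tau_0)$.

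*Proof.* Condition (4) is impossible before time $\Lambda$. From $\tau_0$ on, all leaders move with one velocity $\sigma$. The demon takes $\sigma=-1$ if some offset is positive at $\tau_0$, and $\sigma=1$ otherwise. Then $\xi$ is constant, and (R2) applies to every register.

If some offset is nonzero at $\tau_0$, there is one with $\sigma e(\tau_0)<0$. By (R2) its absolute value never decreases, so $G\ge|e(\tau_0)|$ forever.

If all offsets vanish at $\tau_0$, then (R2) gives, for every register and all $\tau\ge\tau_0$,

$$|\rho(\tau)-\rho(\tau_0)|\le|e(\tau)|\le G(\tau). \tag{5}$$

In this case $G(\tau_0)\le(1+\ell')G(\tau)$, where $\ell'$ is a Lipschitz constant of $G$ in the readings and offsets.

*Case $G(\tau_0)=0$.* By (5),

$$H(\tau)\le H(\tau_0)+G(\tau),\qquad \alpha_1(\tau)+G(\tau)\ge\alpha_1(\tau_0).$$

The second inequality proves (S2). The first proves (S1) in this case.

*Case $G(\tau_0)>0$.* We have shown that $G\ge g_0$ forever, for some $g_0>0$ determined by the state at $\tau_0$. It suffices to keep $|\chi|\le g_0$ from time $\Lambda$ on.

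The demon leaves $z_*$ at rest until time $\Lambda_0$, when $|\chi|\le\Lambda_0+1$. He then uses periods of length $h=\min\{1,g_0/3\}$. During each period he takes $\dot z_*=1$ if $\chi\ge0$ at its start, and $\dot z_*=-1$ otherwise. In the first case $\dot\chi\in[-3,-1]$, and in the second $\dot\chi\in[1,3]$.

A period that starts with $|\chi|>3h$ lowers $|\chi|$ by at least $h$. A period that starts with $|\chi|\le3h$ keeps this bound throughout. Hence $|\chi|\le3h\le g_0$ from time $2\Lambda_0+2=\Lambda$ on. ∎

**Lemma VI.3.** Suppose that play starts in $\mathcal O$ and that the demon rests until $\tau=0$. He has a procedure, which ends by time $\Lambda_0$ and does not move $z_*$, with the following property. Either it is interrupted at a state with $G>0$, or the following hold.

- **(Q1)** For $j=1,\dots,k$ in turn, he gives $a_j$ any value in $[0,1]$ that he likes, and then $\alpha_j$ acquires a value. Both numbers have these same values at the end of every later round.
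- **(Q2)** If the angel loses the resulting play of the number game, the procedure ends at a state with $H=0$.

*Proof.* The demon changes $\xi$ by a vector $\Delta\ne0$ in two *legs*, each of duration $\|\Delta\|/2$:

$$\dot z_0=1,\quad\dot\xi_i=2\min\{\Delta_i,0\}/\|\Delta\|;\qquad\text{then}\qquad\dot z_0=-1,\quad\dot\xi_i=2\max\{\Delta_i,0\}/\|\Delta\|.$$

All leaders have speed at most one, and the move takes time $\|\Delta\|$.

He inspects $G$ at $\tau=0$ and after every leg, and interrupts the procedure if $G>0$. Suppose this never happens. Then all offsets vanish at both ends of each leg. By (R2), *a move preserves the reading of every register attached to coordinates that it does not change.*

At $\tau=0$ we have $\|\xi\|<1/4$ and $\|y\|<1/2$. Each $s_j$ is the difference of two coordinates of $y$, so $s_j<1$.

In round $j$ he first moves $\omega_j$ to the desired number. The keys $\kappa_l$ with $l\ge j$ have not moved, so $s_l<1$ for these $l$, and (C1) forces $c_j=\omega_j$. He then moves $\kappa_j$ to $3$ and reads $\alpha_j$. He never moves $\omega_j$ or $\kappa_j$ again. This proves (Q1). Each round takes time at most $5$.

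Suppose the angel loses the number game. If $\alpha_k=0$, then $H=0$ because $\kappa_k=3$, and the procedure ends.

Otherwise $r\notin P$, and he uses the chain from (M3). He moves $b$ to $b^0$, and (C2) gives $\eta=0$. Suppose inductively that $b=b^j$ and $\eta=0$.

- He moves $b'$ to $b^{j+1}$. This preserves $\eta$, so (C3) gives $\eta'=0$.
- He then moves $b$ to $b^{j+1}$. This preserves $\eta'$, so (C4) gives $\eta=0$.

At the end, $b=b^J$, $\eta=0$, all keys equal $3$, and $r$ is unchanged. Since $g(b^J,r)>0$, condition (C5) fails. So when $\alpha_k>0$ and $r\notin P$, the procedure is always interrupted.

Each pebble travels a distance of at most $9/4$, so the total time is at most $5k+5=\Lambda_0$. ∎

### C. Proof for Theorem III.1

Fix $x\in\mathcal O$. We show that the optimal clock reading at arrival is $\Lambda+\varphi(p)$.

*Lower bound.* Fix a strategy of the angel. The demon rests until $\tau=0$, so the early part of the goal is never reached. He then starts the procedure of Lemma VI.3 with $a_1=0$. If it is interrupted, he stops, and by (S1) the angel never wins.

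If $\alpha_1\ge\varphi(p)$ after the first round, he stops. By (S2), she does not win before the clock shows $\Lambda+\varphi(p)$.

If $\alpha_1<\varphi(p)$, then by (2) he can choose $a_2,\dots,a_k$ so as to win the number game. The procedure is then interrupted or ends with $H=0$. He stops, and by (S1) she never wins.

*Upper bound.* Assume $\varphi(p)<\infty$. By (3), readiness prescribes a position $Y(z)$ for each agent of each register. Applying (R1) to straight paths shows that $Y$ is $1$-Lipschitz. Also $Y(0)=0$, because $0\in A$.

Until $\tau=0$, each such agent moves at unit speed towards $Y(z(\tau))$, and follows that point once he meets it. Suppose the state enters the early part of the goal. Then the angel wins by clock time $0$. Indeed, in $\mathcal G_2$ the constraint holds because $\tau\le0$. In $\mathcal G_3$ it holds because $\kappa_k\le1/4$, and hence $H>0$, up to the first entry.

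Otherwise $\|z\|\le1/8$ up to $\tau=0$, and so $|Y(z)|\le1/8$. Each agent starts in $(-1/8,1/8)$, so he meets his target within time $1/4$. The state is therefore ready at $\tau=0$, and the angel continues as in Lemma VI.1.

In $\mathcal G_2$ and $\mathcal G_3$, the state now stays in $\mathcal X_{\rm free}$ and lies in the goal whenever $\tau>\Lambda+\varphi(p)$.

In $\mathcal G_1$ she also needs $\chi\ne0$. She takes $\dot y_*=1$ when $\dot z_*\le0$, and $\dot y_*=-1$ otherwise. Then $|\dot\chi|\ge1$ almost everywhere, so $\chi$ vanishes identically on no interval. The infimum of the clock readings at which the state is in the goal is again at most $\Lambda+\varphi(p)$.

*Regularity of the goal of $\mathcal G_1$.* The early part is the interior of its closure, and the two parts have disjoint closures. At a boundary point of the late part, one of the functions $H-G$, $\tau-\Lambda-\alpha_1-G$ and $|\chi|-G$ vanishes. Translating both agents of one register by the same amount changes only its offset. An arbitrarily small translation in a suitable direction increases $G$ and makes that function negative. So the point is not interior to the closure. ∎

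### D. Proof for Theorem III.2

If a scheme converges at $x$, then $\mathbb E\,v_n(x)\to v^*(x)$ by boundedness. Each function $x\mapsto\mathbb E\,v_n(x)$ is Borel by Fubini's theorem. So convergence everywhere on $\mathcal O$ makes $v^*$ Borel there, and convergence almost everywhere makes it Lebesgue measurable there.

*(N1).* The set $B=\{a:(a,a,0)\in Z\}$ is definable. If it were Borel, (D3) would give an $a$ with $Z_a=([0,1]\setminus B)\times[0,1]$. Then $a\in B$ would be equivalent to $a\notin B$. So $B$ is not Borel. Apply Theorem III.1 to the indicator of $B$.

*(N3).* Let $\varphi$ be the indicator of the relation in (D4), with $d=2$. Under the axiom of constructibility, its sections are countable in one direction and have countable complement in the other. By Fubini's theorem $\varphi$ is not Lebesgue measurable, and hence neither is $v^*$ on $\mathcal O$. The game is determined by the formula defining the relation, so the implication is a theorem of ZFC about one fixed game.

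*(N2).* Enumerate the sentences of first-order arithmetic effectively, and let $\beta=\sum3^{-i}$, summed over the indices $i\ge1$ of the true ones. The number $\beta$ is definable. By Tarski's theorem it is not arithmetical, that is, its set of rational lower bounds is not arithmetical. Take $\varphi\equiv\beta$. Then

$$(1-v^*(x))\,e^{-\tau}=\vartheta:=e^{-\Lambda-\beta}\qquad\text{on }\mathcal O,$$

and $\vartheta$ is not arithmetical either. Every finitely iterated limit of a computable rational array is arithmetical. This proves the last assertion of (N2).

The set of points of $\mathcal O$ where a given algorithm converges is measurable, since $v^*$ is continuous there. Suppose it has positive measure. By the Lebesgue density theorem, it fills more than $9/10$ of some dyadic box in $\mathcal O$.

Draw $x$ uniformly from this box, generating its digits by coin tosses. Compute a rational $\vartheta_n$ within $1/n$ of $(1-v_n(x))e^{-\tau}$. For every $\varepsilon>0$ and all large $n$,

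$$\Pr(|\vartheta_n-\vartheta|>\varepsilon)<1/5 .$$

A deterministic machine can list halting computations of $\vartheta_n$ until their total probability exceeds $9/10$, and output a weighted median of the listed results. Each side of this median, endpoint included, has probability greater than $9/20$. So for large $n$ each side contains a result within $\varepsilon$ of $\vartheta$. The medians thus form a computable sequence converging to $\vartheta$, which is a contradiction.

For convergence at a rational point, the same argument applies with $x$ fixed. ∎

### E. Proof for Proposition III.1

Let $h=1/n$, and start a finite game at a rational point within $h$ of $x$. In each round the demon adds a vector of $\{-h,0,h\}^{m_d}$ to $z$, the angel then adds a vector of $\{-h,0,h\}^{m_a}$ to $y$, and the clock advances by $h$. She wins at round $j\le n^2$ if positions $0,\dots,j$ are within $3h$ of $\mathcal X_{\rm free}$ and position $j$ is within $3h$ of $\mathcal X_{\rm goal}$.

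Let $T_n\in[0,\infty]$ be $h$ times the least number of rounds that she can guarantee. It is computable by backward induction. It suffices to show that $T_n\to T^*(x)$.

Given a strategy for (1), she can feed it the demon's moves as constant controls, and round $y(jh)-y(0)$ down to multiples of $h$. These are legal moves, and position $j$ is within $3h$ of the trajectory throughout $[jh,(j+1)h]$. Hence $\limsup T_n\le T^*(x)$.

Conversely, suppose $T_n\le t$ for infinitely many $n$. For each such $n$, she plays (1) by rounding $z(jh)-z(0)$ down to multiples of $h$ and carrying out her discrete reply during $[jh,(j+1)h]$. The trajectory stays within $6h$ of $\mathcal X_{\rm free}$ until some time at most $t$, at which it is within $6h$ of $\mathcal X_{\rm goal}$.

Fix a free ultrafilter on these $n$. For each control of the demon, take the limit of her paths along it; the limit exists locally uniformly by the Arzelà-Ascoli theorem. The limit paths have speed at most one and depend nonanticipatingly on the control. Since both sets are closed, this strategy wins by time $t$. Hence $T^*(x)\le\liminf T_n$. ∎

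### F. Proof for Theorem IV.1

Define

$$S=\{(a,\alpha)\in[0,1]^2:\ (a,a,\alpha)\notin Z,\ \text{ or }\ (a,a,\alpha')\in Z\text{ for all }\alpha'\in[0,1]\}.$$

This set is definable, and every $a$ has some $\alpha$ with $(a,\alpha)\in S$. If $f:[0,1]\to[0,1]$ is Borel, then its graph is $Z_a$ for some $a$, and for this $a$ we have $(a,f(a))\notin S$.

By Lemma II.1, choose $k\ge3$ and an effectively closed $P$, not depending on $a_1$ or $\alpha_1$, such that

$$(a_2,\alpha_2)\in S\iff\forall a_3\exists\alpha_3\cdots\forall a_k\exists\alpha_k:\ \alpha_k>0\text{ and }r\in P .$$

Then (2) holds with $d=0$ and $\varphi\equiv0$. The proof of Theorem III.1 used only (2), so the games built from this $P$ have $T^*=\Lambda-\tau$ on $\mathcal O$.

Fix $x\in\mathcal O$ and a Borel strategy $\gamma$. For $a\in[0,1]$, consider the control that rests until $\tau=0$, makes the moves of the first two rounds of Lemma VI.3 with $a_1=0$ and $a_2=a$ without inspecting $G$, and then rests. Its path, and the time at which these rounds end, depend continuously on $a$. So the value $f(a)$ of $\alpha_2$ at that time is a Borel function of $a$. Choose $a$ with $(a,f(a))\notin S$.

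Now let the demon run the procedure of Lemma VI.3, with inspections, using $a_1=0$ and $a_2=a$. If it is not interrupted during the first two rounds, then $\alpha_2=f(a)$, because $\gamma$ is nonanticipating. He can then win the rest of the number game. In every case he reaches a state with $G>0$ or $H=0$ by time $\Lambda_0$. He stops, and (S1) gives $t(x,\gamma(w),w)=\infty$. ∎

## References

[1] E. Mueller, M. Zhu, S. Karaman and E. Frazzoli. Anytime computation algorithms for approach-evasion differential games. arXiv:1308.1174, 2013.

[2] P. Cardaliaguet, M. Quincampoix and P. Saint-Pierre. Set-valued numerical analysis for optimal control and differential games. In *Stochastic and Differential Games*, pages 177–247. Birkhäuser, 1999.

[3] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[4] S. Karaman and E. Frazzoli. Sampling-based algorithms for optimal motion planning. *International Journal of Robotics Research*, 30(7), 2011.

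[5] D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin and S. Herbert. An update to the level set theorems in Hamilton-Jacobi reachability analysis. arXiv:2607.17435, 2026.

[6] J. H. Reif and S. R. Tate. Continuous alternation: the complexity of pursuit in continuous domains. *Algorithmica*, 10, 1993.

[7] G. Ibragimov, B. Khoussainov and A. Pauly. Computability aspects of differential games in Euclidian spaces. arXiv:1903.00688, 2019.

[8] E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *Journal of Computer and System Sciences*, 57, 1998.

[9] O. Bournez. Achilles and the tortoise climbing up the hyper-arithmetical hierarchy. *Theoretical Computer Science*, 210, 1999.

[10] A. Platzer. Differential game logic. *ACM Transactions on Computational Logic*, 17(1), 2015.

[11] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36, 1965.

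[12] K. Prikry and W. D. Sudderth. Measurability of the value of a parametrized game. *International Journal of Game Theory*, 45, 2016.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

[15] P. G. Kolaitis and M. Y. Vardi. On the expressive power of Datalog: tools and a case study. *Journal of Computer and System Sciences*, 51, 1995.

[16] Y. N. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.

[17] A. C. Hansen. On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *Journal of the American Mathematical Society*, 24, 2011.
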